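\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\Conv}{\mathsf{Conv}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\Dist}{\mathcal{D}}
\newcommand{\Size}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{Finite-Horizon Multi-Environment POMDPs:\\ A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-environment POMDP (MEPOMDP) is a partially observable Markov decision process whose initial state is picked by an adversary from a given list. Brice, Cano, Chatterjee, Henzinger, and Muroya showed that comparing its finite-horizon value with a threshold is $\PSPACE$-complete, both exactly and approximately. Their upper bound guesses several policies, tracks one belief per environment, solves a linear program, and applies Savitch's theorem. We give a proof with none of these steps. By the minimax theorem, the value is that of an ordinary POMDP under a worst-case prior. By Cramer's rule, some worst-case prior has polynomially many bits. It is therefore enough to run the Bellman recursion on every short prior. The resulting algorithm is deterministic and returns the exact value.
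\end{abstract}

\section{Introduction}

A \emph{Markov decision process} (MDP) describes an agent who collects rewards while her actions move a system randomly between finitely many states. The basic model lets her see the state and know the dynamics, and either assumption can be dropped. In a \emph{partially observable MDP} (POMDP), she sees only a label of the state. In a \emph{multi-environment MDP}~\cite{RS14}, an adversary selects the dynamics from a finite list before the play begins.

\emph{Multi-environment POMDPs} (MEPOMDPs)~\cite{Bovy25} drop both assumptions. One policy must then do well in $n$ environments at once, and it may have to randomise. Brice et al.~\cite[Theorem~1]{Brice26} proved that the finite-horizon problem nevertheless has the same complexity as for POMDPs: it is $\PSPACE$-complete.

Their proof searches for a good strategy of the agent. Such a strategy has exponential size, and the work lies in exploring it without storing it. We search for a good strategy of the adversary, which is just a list of $n$ numbers.

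\paragraph{Contributions.}
We reprove the theorem of~\cite{Brice26} in full, with $n$ part of the input and all numbers except the horizon in binary.

\emph{Complexity.} The upper bound follows from one identity (Lemma~\ref{lem:weights}):
\[
v=\min_{w\in W}\frac{V_k(w)}{|w|}.
\]
Here $v$ is the value of the MEPOMDP, $V_k$ is the usual POMDP value function, and $W$ consists of the non-zero ways to give each initial state a natural weight with polynomially many bits. We also write out the lower bound, so that no result about POMDPs is assumed.

\emph{Space-efficient algorithm.} Evaluating this identity is already a deterministic algorithm. Its space bound is smaller than that of the separate deterministic algorithm of~\cite{Brice26}.

\paragraph{Related works.}

\emph{Complexity of POMDPs.} The description of finite-horizon values by finitely many payoff vectors, and the recursions of Section~\ref{sec:tools}, go back to Smallwood and Sondik~\cite{SS73}. The convexity statement in Lemma~\ref{lem:vectors} is a case of Kuhn's theorem~\cite{Kuhn53}. Hardness is due to Papadimitriou and Tsitsiklis~\cite{PT87}, and~\cite{Brice26} observes that their reduction has a gap. Our lower bound is that reduction with rescaled rewards.

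\emph{Multi-environment POMDPs.} The only earlier proof of the upper bound that we know is in~\cite{Brice26}. It uses Carath\'eodory's theorem to restrict attention to mixtures of $n$ deterministic policies. These are guessed depth-first, while an $n$-tuple of beliefs and an $n$-tuple of payoffs are propagated, with a special symbol for environments that have been ruled out. A linear feasibility test then decides whether the policies can be mixed, and Savitch's theorem removes the guessing.

The minimax characterisation of the value is due to Bovy et al.~\cite[Section~5.1]{Bovy25}. They solve the linear program of our Appendix~\ref{app:weights} after listing its constraints, of which there can be exponentially many. In later work~\cite{Bovy26}, the same authors use minimax again to place subclasses of MEPOMDPs in $\mathsf{NP}$; those algorithms also guess $n$ policies and solve a linear program.

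\emph{Multi-environment MDPs.} The argument closest to ours is that of Bordais and Raskin~\cite{BR26}, for observable states and parity objectives. They show that the adversarial value is the infimum of the values under priors, and use Lipschitz continuity in the prior to approximate it. The exact threshold problem needs a short prior at which the infimum is attained.

\emph{Matrix games.} Expressing optimal strategies by determinants is classical~\cite{ShS50,Sch86}. Solving a game through best responses when one player has few pure strategies is also well established~\cite{MGB03,HLP19}. Thus none of our tools is new. Our contribution is to observe that the determinant bound applies to the program of~\cite{Bovy25}, and that this reduces the theorem to the single-environment recursion.

\section{Background and problem statement}

For a finite set $S$, let $\Dist(S)$ be the set of probability distributions on $S$. We write $[n]=\{1,\dots,n\}$, and $\Conv(X)$ for the convex hull of $X$. Operations on sets of vectors are elementwise: $X+X'=\{x+x'\mid x\in X,\ x'\in X'\}$, and $TX=\{Tx\mid x\in X\}$ for a matrix $T$.

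The upper bound uses two textbook facts.
\begin{itemize}
\item \emph{Minimax}~\cite{vN28}. For finite non-empty sets $X,I$ and any $g\colon X\times I\to\RR$,
\[
\max_{\alpha\in\Dist(X)}\min_{s\in I}\sum_{x\in X}\alpha(x)g(x,s)=\min_{p\in\Dist(I)}\max_{x\in X}\sum_{s\in I}p(s)g(x,s).
\]
\item \emph{Vertices}~\cite[Chapter~8]{Sch86}. Suppose that a linear program in $d$ variables has a finite optimum and that its feasible region contains no line. Then some optimal point is a \emph{vertex}: the unique solution of $d$ of the constraints, taken as equalities.
\end{itemize}

\subsection{POMDPs and multi-environment POMDPs}

We use the model of~\cite{Brice26}.

\begin{definition}[POMDP, MEPOMDP]
A \emph{POMDP} has finite non-empty sets $S$, $A$, $\Obs$ of states, actions, and observations, together with maps $\delta\colon S\times A\to\Dist(S)$, $\obs\colon S\to\Obs$, and $r\colon S\to\mathbb{Z}$. An \emph{MEPOMDP} is a POMDP with a set $I\subseteq S$ of $n\geq1$ initial states.
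\end{definition}

\paragraph{Policies.}
A \emph{policy} is a map $\sigma\colon(\Obs A)^*\Obs\to\Dist(A)$. It is \emph{deterministic} if all its values are point masses. From a state $t_0$, it generates a random trajectory: the action $a_j$ is drawn from $\sigma(\obs(t_0)\,a_0\cdots a_{j-1}\,\obs(t_j))$, and then $t_{j+1}$ is drawn from $\delta(t_j,a_j)$. We write $\EE^\ell_s(\sigma)$ for the expectation of $r(t_0)+\dots+r(t_\ell)$ when $t_0=s$.

\subsection{Problem statement}

The \emph{value} of an MEPOMDP at horizon $k$ is $v=\sup_\sigma\min_{s\in I}\EE^k_s(\sigma)$, where $\sigma$ ranges over all policies.

\begin{problem}[Threshold problem]
The input is an MEPOMDP, a horizon $k$, and a rational $\lambda$. Decide whether $v\geq\lambda$.
\end{problem}

In the \emph{approximate version}, the input also contains a rational $\varepsilon>0$, with the promise that $|v-\lambda|\geq\varepsilon$.

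\paragraph{Problem encoding.}
As in~\cite{Brice26}, the horizon is in unary, probabilities are rational, and all other numbers are in binary. Let $\Size$ be the input size, and let $C\leq2^{\Size}$ be the product of the denominators of the transition probabilities. We set
\[
R=\max\bigl(1,\max_{s}|r(s)|\bigr),\qquad M=(k+1)RC^k.
\]
Since $k\leq\Size$, the integer $M$ has $O(\Size^2)$ bits.

\section{Payoff vectors and weighted values}\label{sec:tools}

This section concerns ordinary POMDPs; the set $I$ plays no role in it.

\subsection{Payoff vectors}

\begin{definition}[Payoff vector]
The \emph{payoff vector} of $\sigma$ at horizon $\ell$ is the column vector $\EE^\ell(\sigma)=(\EE^\ell_s(\sigma))_{s\in S}$. We write $X_\ell$ for the set of payoff vectors of deterministic policies.
\end{definition}

For an observation $o$ and an action $a$, define the $S\times S$ matrix $T_{o,a}$ by $T_{o,a}(s,t)=\delta(s,a)(t)$ if $\obs(s)=o$, and $T_{o,a}(s,t)=0$ otherwise. Conditioning on the first step gives the following.

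\begin{lemma}[App.~\ref{app:vectors}]\label{lem:vectors}
For every $\ell\geq0$, the payoff vectors of all policies form the set $\Conv(X_\ell)$, and
\begin{equation}\label{eq:sets}
X_0=\{r\},\qquad X_{\ell+1}=\{r\}+\sum_{o\in\Obs}\ \bigcup_{a\in A}T_{o,a}X_\ell .
\end{equation}
\end{lemma}

By~\eqref{eq:sets}, $C^\ell X_\ell$ is a finite set of integer vectors. A payoff at horizon $k$ is a sum of $k+1$ rewards, so the vectors in $C^kX_k$ have entries in $[-M,M]$.

\subsection{Weighted values}

\begin{definition}[Weighted value]
A \emph{weight} is a row vector $w\in\RR_{\geq0}^S$, and $|w|$ is the sum of its entries. Its \emph{value} at horizon $\ell$ is $V_\ell(w)=\max_{x\in X_\ell}wx$.
\end{definition}

For $w\neq0$, the quotient $V_\ell(w)/|w|=V_\ell(w/|w|)$ is the value of the POMDP whose initial state is drawn from the prior $w/|w|$. Maximising a linear function turns a sum of sets into a sum and a union into a maximum. Hence~\eqref{eq:sets} yields the Bellman recursion
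\begin{equation}\label{eq:bellman}
V_0(w)=wr,\qquad V_{\ell+1}(w)=wr+\sum_{o\in\Obs}\max_{a\in A}V_\ell(wT_{o,a}).
\end{equation}
Weights are never normalised in~\eqref{eq:bellman}, so observations of probability zero need no special treatment.

\section{Complexity}\label{sec:complexity}

By Lemma~\ref{lem:vectors}, $v$ is the value of a matrix game: the agent picks $x\in X_k$, the adversary picks $s\in I$, and the payoff is $x(s)$. The adversary's optimal priors are described by a linear program with one constraint for each $x\in X_k$. This program may be huge, but it has only $n+1$ variables. An optimal vertex is therefore determined by $n+1$ constraints, and its bit length does not depend on how many others there are.

\begin{lemma}[App.~\ref{app:weights}]\label{lem:weights}
Let $B=(n+1)!\,M^{n+1}$, and let $W$ be the set of non-zero weights in $\{0,\dots,B\}^S$ that vanish outside $I$. Then
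\[
v=\min_{w\in W}\frac{V_k(w)}{|w|}.
\]
\end{lemma}

\begin{example}
In the running example of~\cite{Brice26}, we have $n=2$ and $k=1$, and the four actions have payoffs $(0,1)$, $(1,0)$, $(0.9,0.6)$, and $(0.6,0.9)$ on $I$. No deterministic policy guarantees more than $0.6$, while an even mix of the last two actions guarantees $0.75$. The weight $(1,1)$ finds this value without mixing any policies: $V_1(1,1)/2=1.5/2=0.75$.
\end{example}

Algorithm~\ref{alg:value} evaluates the formula of Lemma~\ref{lem:weights} using~\eqref{eq:bellman}. It computes each minimum, sum, and maximum one term at a time, reusing space. The recursion has depth $k$, and all numbers have polynomially many bits.

\begin{algorithm}[ht]
\caption{Computing the value in polynomial space}\label{alg:value}
\begin{algorithmic}[1]
\Procedure{Value}{}
  \State \Return $\min_{w\in W}\textsc{Best}(k,w)/|w|$
\EndProcedure
\Procedure{Best}{$\ell,w$}
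  \If{$\ell=0$} \Return $wr$ \EndIf
  \State \Return $wr+\sum_{o\in\Obs}\max_{a\in A}\textsc{Best}(\ell-1,wT_{o,a})$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[App.~\ref{app:space}]\label{lem:upper}
Algorithm~\ref{alg:value} computes $v$ exactly in polynomial space.
\end{lemma}

Comparing $v$ with $\lambda$ decides both versions of the threshold problem. For the lower bound, it suffices to treat the approximate version, which is a restriction of the exact one. Following~\cite{PT87}, the agent and a fair coin assign the variables of a quantified Boolean formula, and the agent is penalised if a hidden random clause ends up false.

\begin{lemma}[App.~\ref{app:hardness}]\label{lem:lower}
Already for $n=1$ and $\varepsilon=1$, the approximate version is $\PSPACE$-hard.
\end{lemma}

Lemmas~\ref{lem:upper} and~\ref{lem:lower} give the main theorem of~\cite{Brice26}.

\begin{theorem}\label{thm:main}
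For finite-horizon MEPOMDPs, both the exact and the approximate threshold problems are $\PSPACE$-complete.
\end{theorem}

\section{A space-efficient deterministic algorithm}

Algorithm~\ref{alg:value} makes no guesses, so there is nothing to determinise. The proof of Lemma~\ref{lem:upper} gives an explicit bound in terms of $L=\lceil\log_2(M\Size)\rceil=O(\Size^2)$.

\begin{theorem}[App.~\ref{app:space}]\label{thm:space}
Algorithm~\ref{alg:value} runs in space $O(|S|\cdot n\cdot(k+1)\cdot L)$.
\end{theorem}

\begin{remark}
The deterministic algorithm of~\cite[Theorem~2]{Brice26} answers the threshold question in space $O(|S|\cdot|\Obs|\cdot n\cdot k\cdot\pi(\Size))$, where the polynomial $\pi$ bounds the bit length of payoffs and plays the role of $L$. Theorem~\ref{thm:space} removes the factor $|\Obs|$, and the algorithm returns $v$ itself.
\end{remark}

\section{Conclusion}

The finite-horizon value of an MEPOMDP is the least of its POMDP values over priors of polynomial bit length. Membership in $\PSPACE$ therefore takes one loop around the Bellman recursion.

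\paragraph{Limitations.}
Algorithm~\ref{alg:value} tries exponentially many weights, and is no substitute for the practical algorithms of~\cite{Bovy25,Brice26}. It finds the value and a worst-case prior, but not an optimal policy.

\paragraph{Future work.}
The argument needs a polynomial horizon and polynomially many pure strategies for the adversary. A horizon in binary, or an adversary who acts at every step, would call for a further idea.

\appendix

\section{Proof of Lemma~\ref{lem:vectors}}\label{app:vectors}

\begin{proof}
At horizon $0$, every payoff vector is $r$. For a policy $\sigma$, let $\sigma_{o,a}$ be the policy $\omega\mapsto\sigma(o\,a\,\omega)$. Conditioning on the first action and the next state gives
\[
\EE^{\ell+1}(\sigma)=r+\sum_{o\in\Obs}\ \sum_{a\in A}\sigma(o)(a)\;T_{o,a}\,\EE^\ell(\sigma_{o,a}).
\]
The distributions $\sigma(o)$ and the policies $\sigma_{o,a}$ can be chosen independently of one another, and $\sigma$ is deterministic exactly when all of them are. This proves~\eqref{eq:sets}.

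For general policies, each $\EE^\ell(\sigma_{o,a})$ ranges over $\Conv(X_\ell)$ by induction. The inner sum therefore ranges over $\Conv(\bigcup_aT_{o,a}X_\ell)$, independently for each $o$. A sum of convex hulls is the convex hull of the sum, so $\EE^{\ell+1}(\sigma)$ ranges over $\Conv(X_{\ell+1})$.
\end{proof}

\section{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

\begin{proof}
We extend vectors indexed by $I$ with zeros outside $I$. By Lemma~\ref{lem:vectors} and minimax with $g(x,s)=x(s)$,
\[
v=\max_{y\in\Conv(X_k)}\ \min_{s\in I}y(s)=\min_{p\in\Dist(I)}V_k(p).
\]
Taking $p=w/|w|$ shows that $v\leq V_k(w)/|w|$ for every $w\in W$.

The same identity says that $C^kv$ is the optimum of the following linear program in $(p,z)\in\RR^I\times\RR$:
\[
\text{minimise } z\quad\text{subject to}\quad p\geq0,\qquad\sum_{s\in I}p(s)=1,\qquad p\,(C^kx)\leq z\ \text{ for all }x\in X_k.
\]
On the feasible region, $p$ is bounded and $z$ is bounded below. The region thus contains no line, and some optimal point $(p,z)$ is a vertex. This point is the unique solution of $n+1$ linear equations whose coefficients and right-hand sides are integers in $[-M,M]$.

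By Cramer's rule, $p(s)=\Delta_s/\Delta$ for each $s\in I$, where $\Delta\neq0$ and $\Delta_s$ are determinants of order $n+1$ with such entries. In particular, $\Delta_s$ is an integer with $|\Delta_s|\leq(n+1)!\,M^{n+1}=B$. Hence $w=|\Delta|\,p$ belongs to $W$, and $V_k(w)/|w|=V_k(p)\leq z/C^k=v$.
\end{proof}

\section{Proof of Lemma~\ref{lem:upper} and Theorem~\ref{thm:space}}\label{app:space}

\begin{proof}
By~\eqref{eq:bellman}, $\textsc{Best}(\ell,w)$ returns $V_\ell(w)$. By Lemma~\ref{lem:weights}, the algorithm returns $v$.

Fix $w\in W$, and consider a recursive call at depth $j\leq k$, with weight $w'$. Each $T_{o,a}$ has non-negative entries that are multiples of $1/C$, and row sums at most $1$. Hence $C^jw'$ is integral and $|w'|\leq|w|\leq nB$. The call returns $w'x$ for some $x\in X_{k-j}$. Both this number and $w'r$ are multiples of $C^{-k}$ of absolute value at most $nB(k+1)R$, and a running sum adds at most $|\Obs|+1$ such numbers. Over the common denominator $C^k$, every number stored by $\textsc{Best}$ therefore has a numerator of absolute value at most $(|\Obs|+1)nBM$. This takes $O(nL)$ bits.

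The stack has at most $k+1$ frames. Each holds one weight, a running sum, a running maximum, and the current $\ell$, $o$, and $a$. The outer loop holds only $w$ and the least fraction found so far. Arithmetic takes space linear in its operands, so the total is $O(|S|\cdot n\cdot(k+1)\cdot L)$, which is polynomial in $\Size$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:hardness}

\begin{proof}
It is $\PSPACE$-hard~\cite{SM73} to decide the truth of a formula
\[
\Phi=\exists e_1\forall u_1\cdots\exists e_m\forall u_m\ (K_1\wedge\dots\wedge K_q),
\]
where $m,q\geq1$ and each $K_c$ is a disjunction of literals. From $\Phi$, we build the following POMDP in polynomial time, with $A=\Obs=\{0,1\}$.

There is one initial state, with observation $0$. The other states are the tuples $(j,c,b,f)\in\{0,\dots,m\}\times[q]\times\{0,1\}^2$, with observation $b$. From the initial state, either action leads to $(0,c,0,0)$ with $c$ uniform in $[q]$. For $j\in[m]$, action $a$ leads from $(j-1,c,b,f)$ to $(j,c,b',f')$. Here $b'$ is a uniform bit, and $f'=1$ exactly when $f=1$ or setting $e_j=a$ and $u_j=b'$ makes a literal of $K_c$ true. States with $j=m$ are absorbing. The states $(m,c,b,0)$ have reward $-q2^{m+1}$, and all others have reward $0$. We set $k=m+1$, $\lambda=-1$, and $\varepsilon=1$.

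The observations reveal the bits $u_j$ and nothing else. A deterministic policy therefore chooses each $e_j$ as a function of $u_1,\dots,u_{j-1}$, and every family of such functions arises from a policy. Each pair $(c,u)\in[q]\times\{0,1\}^m$ has probability $1/(q2^m)$, and only the last state of a trajectory can have a non-zero reward. So the expected payoff of the policy is $-2$ times the number of pairs $(c,u)$ for which the resulting assignment falsifies $K_c$.

Since $n=1$, Lemma~\ref{lem:vectors} shows that $v$ is the best payoff of a deterministic policy. Hence $v=0$ if $\Phi$ is true, and $v\leq-2$ otherwise. The promise $|v-\lambda|\geq\varepsilon$ holds in both cases, and $v\geq\lambda$ exactly when $\Phi$ is true.
\end{proof}

\end{document}
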